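\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{cited}{Theorem}
\newcommand{\rmax}{\mathrm{rmax}}
\newcommand{\subw}{\mathrm{subw}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Submodular Width and Size Bounds for Conjunctive Queries\\ with General Functional Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper sharpens the theorem of Valiant and Valiant~\cite{VV} that a conjunctive query $Q$ with arbitrary functional dependencies returns at most $N^{s(Q)}$ tuples on relations of size at most $N$, where $s(Q)$ is the value of a linear program over the Shannon inequalities. We determine the worst-case accuracy of this exponent as a function of the submodular width of the (chased) query. If the width is at most $w$, then $s(Q)$ is at most $w$ times the true exponent, whatever the dependencies are. For acyclic queries the bound is therefore tight; its exponent is an integer and can be computed in polynomial time. The factor $w$ is optimal for every real $w\ge1$.

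We also prove a converse for every hypergraph of large width $w$, provided that each vertex may stand for a group of variables. Some dependencies make $s(Q)$ too large by a factor $w^{\Omega(1)}$, and others make the color number too small by a factor $\Omega(w/\log w)$. In this sense each of the two bounds approximates the exponent within a constant factor exactly on the classes of bounded submodular width.
\end{abstract}

\section{Introduction}

This paper studies how large the result of a conjunctive query can be when every input relation has at most $N$ tuples and satisfies given functional dependencies. Valiant and Valiant~\cite{VV} proved an upper bound for this problem. They left open whether it is tight, and asked whether the worst-case size increase can at least be approximated. We show that the accuracy of their bound is controlled by a parameter that does not depend on the dependencies at all.

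Write $\sigma(Q)$ for the true worst-case exponent. For join queries without dependencies it is the fractional edge cover number~\cite{AGM}. Gottlob, Lee and Valiant~\cite{GLV} showed that under simple dependencies, whose left-hand sides are single variables, it is the \emph{color number} $C(Q)$. Under general dependencies the color number is only a lower bound, and the main theorem of~\cite{VV} supplies an upper bound $s(Q)$, now called the \emph{polymatroid bound}:
\[
C(Q)\le\sigma(Q)\le s(Q).
\]

Gogacz and Toru\'nczyk~\cite{GT} later proved that $\sigma(Q)$ is obtained by optimizing over entropy functions instead of polymatroids. This gives no algorithm. Indeed, Chen~\cite{Chen} has recently shown that the validity of linear information inequalities is undecidable. Abo Khamis, Ngo and Suciu~\cite{ANS17} showed that the polymatroid bound is not always tight. Their example, in which the relations have different size bounds, separates the two exponents by a factor $44/43$.

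The positive results known to us all restrict the dependencies. The bound is tight when the lattice of closed sets is normal~\cite{ANS16}, and for join queries whose dependencies form an acyclic directed graph~\cite{Ngo}. Mengel and Romashchenko~\cite{MR} showed that the second result fails once projections are allowed.

We place no restriction on the dependencies or the projections, and look instead at the hypergraph of the query. As in~\cite{VV}, queries are chased and the input is measured by its largest relation. Our main theorem is that
\[
s(Q)\le\subw(Q)\cdot C(Q),
\]
where $\subw$ is Marx's submodular width~\cite{Marx}. Acyclic queries have width $1$, so for them the two bounds coincide. Their common value is the least number of atoms that determine the output variables. The factor is exactly right: for every real $w\ge1$,
\begin{equation}\label{eq:ratio}
\sup\{\,s(Q)/\sigma(Q)\;:\;\subw(Q)\le w\,\}=w .
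\end{equation}
So the bound is exact at width $1$, and it can fail at widths arbitrarily close to $1$.

Nor can submodular width be replaced by a more permissive measure. Suppose that each vertex of a hypergraph may stand for several variables. Then every hypergraph of large width $w$ carries a query with $s/\sigma\ge w^{\Omega(1)}$, and one with $\sigma/C=\Omega(w/\log w)$.

Several ingredients come from earlier work. Without dependencies, and with fractional hypertree width in place of submodular width, our upper bound is a lemma of Korchemna et al.~\cite[Lemma 3.6]{KLSSX}. Both rest on the classical greedy argument for packing and piercing subtrees~\cite{Gavril}. The new point is that it can be applied to entire color classes. Our gap starts from the fact that the V\'amos matroid is not a limit of entropy functions~\cite{Matus}, and we enlarge it with two products. The first follows the lexicographic product of Blasiak, Kleinberg and Lubetzky~\cite{BKL} and the semi-direct product of Dvir, Gopi, Gu and Wigderson~\cite{DGGW}. The two are combined as in Moore and Shannon's amplification of relay circuits~\cite{MS}. To place the gap on a given hypergraph we follow Marx's method of embedding along flows~\cite{Marx}, using ball growing in the style of Leighton and Rao~\cite{LR}.

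Section~\ref{sec:prelim} gives definitions and states the known bounds. Section~\ref{sec:size} proves the main theorem, together with a version for acyclic queries whose relations have different sizes. Section~\ref{sec:gap} constructs the gaps, and Section~\ref{sec:complexity} gives algorithms. A routing lemma is proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

We first fix the database notation, then recall the two bounds, and then define submodular width.

\subsection{Database Terminology}

A query has the form $Q=R_0(u_0)\leftarrow R_1(u_1)\wedge\dots\wedge R_m(u_m)$. We treat each $u_i$ as a set of variables, and assume that $u_0$ is a nonempty subset of $V=u_1\cup\dots\cup u_m$. The word \emph{atom} refers to the body. If $R_1,\dots,R_m$ are distinct symbols, $Q$ is \emph{self-join-free}. Throughout we assume $Q=chase(Q)$, as in~\cite{VV}. Chasing does not change the result, and it leaves self-join-free queries unchanged.

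Reading the dependencies of each relation on its atoms gives dependencies $A\to x$ among variables, with $A\neq\emptyset$. For each of them, $A\cup\{x\}$ lies in a single atom. The \emph{closure} $\cl(S)$ is the least superset of $S$ that contains $x$ whenever it contains $A$, for every dependency $A\to x$. We say that $S$ \emph{determines} the subsets of $\cl(S)$.

Let $M_Q(N)$ be the largest $|Q(D)|$ over databases $D$ that satisfy the dependencies and whose largest relation has size $\rmax(Q,D)\le N$. The \emph{true exponent} is $\sigma(Q)=\limsup_{N\to\infty}\log_N M_Q(N)$.

\subsection{The Color Number and the Linear Program}

A \emph{class} is a set $K\subseteq V$ whose complement is closed. Equivalently, if $A\to x$ and $x\in K$, then $A$ meets $K$. A class is \emph{visible} if it meets $u_0$. A valid coloring in the sense of~\cite{GLV} is a nonempty list of nonempty classes, one for each color. The color number $C(Q)$ is the maximum, over such lists, of the number of visible classes divided by the largest number of classes meeting one atom.

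A \emph{polymatroid} is a monotone submodular set function $h$ with $h(\emptyset)=0$. We write $h(B\mid A)=h(A\cup B)-h(A)$, and say that $h$ \emph{obeys} $A\to x$ if $h(x\mid A)=0$. A polymatroid is \emph{entropic} if it gives the joint entropies, in some base, of a family of finitely valued random variables. A polymatroid on $V$ is \emph{feasible} if it obeys the dependencies and $h(u_i)\le1$ for all $i\ge1$. The linear program of~\cite{VV} is
\[
s(Q)=\max\{h(u_0): h\text{ is feasible}\}.
\]

\begin{cited}[Theorem 3.1 of~\cite{VV} and Proposition 6.3 of~\cite{GLV}]
For arbitrary dependencies, $M_Q(N)\le N^{s(Q)}$ and $C(Q)\le\sigma(Q)$.
\end{cited}

We also use the first step of the proof in~\cite{VV}.

\begin{fact}\label{fact:ent}
$\sigma(Q)\le\sup\{h(u_0): h\text{ is feasible and entropic}\}$.
\end{fact}

To see this, extend a uniformly random tuple of $Q(D)$ to an assignment that satisfies the body, and take entropies in base $N$.

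\subsection{Submodular Width}

Hypergraphs are finite, and every vertex lies in an edge. Two vertices are adjacent if they share an edge, and a vertex set is \emph{connected} if it induces a connected graph under this adjacency. The hypergraph of $Q$ has the edges $u_1,\dots,u_m$.

A \emph{tree decomposition} is a tree with a bag $B_t$ of vertices at each node $t$. Every edge must lie in a bag, and the bags containing any one vertex must form a subtree. It follows that the bags meeting a connected set form a subtree. A query is \emph{acyclic} if it has a \emph{join tree}, that is, a tree decomposition whose bags are its atoms.

\begin{definition}[Marx~\cite{Marx}]
The \emph{submodular width} $\subw(H)$ is the least $w$ with the following property: for every polymatroid $h$ with $h(e)\le1$ on all edges $e$, some tree decomposition has $h(B_t)\le w$ for all $t$.
\end{definition}

We write $\subw(Q)$ for the width of the hypergraph of $Q$. It depends neither on the dependencies nor on the head. It is at most the fractional hypertree width, and it equals $1$ for acyclic queries.

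\section{Size Bounds}\label{sec:size}

We compare both bounds with one integer. Let $\nu(Q)$ be the largest number of visible classes no two of which meet the same atom. Since $V$ is a visible class, $\nu(Q)\ge1$.

\begin{theorem}\label{thm:main}
For every query $Q=chase(Q)$ with arbitrary functional dependencies,
\[
\nu(Q)\le C(Q)\le\sigma(Q)\le s(Q)\le\subw(Q)\cdot\nu(Q).
\]
\end{theorem}

The dependencies enter the proof through the following observation.

\begin{fact}\label{fact:conn}
Every connected component of a class is a class. A set $S$ determines $u_0$ if and only if it meets every connected visible class.
\end{fact}
\begin{proof}
Suppose $A\to x$ and $x$ lies in a class $K$. Some $y\in A$ lies in $K$. Since $x$ and $y$ share an atom, they lie in the same component of $K$. This proves the first claim.

The largest class disjoint from $S$ is $V\setminus\cl(S)$. It is visible exactly when $S$ does not determine $u_0$, and in that case one of its components is visible.
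\end{proof}

\begin{lemma}\label{lem:greedy}
Given a tree decomposition of $Q$, one can find in polynomial time a number $k$, a set of $k$ bags whose union determines $u_0$, and $k$ visible classes no two of which meet the same bag. In particular, $k\le\nu(Q)$.
\end{lemma}
\begin{proof}
Root the tree, and let $V_t$ be the set of variables that occur only in bags of the subtree rooted at $t$. Start with $S=\emptyset$ and process the nodes, children before parents. At node $t$, compute $V\setminus\cl(S\cup(V\setminus V_t))$, which is the largest class inside $V_t\setminus S$. If it is visible, \emph{select} $t$, let $K_t$ be a visible component of this class, and add $B_t$ to $S$.

We claim that once $t$ has been processed, $S$ meets every connected visible class $K\subseteq V_t$. If $K$ misses $B_t$, then by connectivity $K\subseteq V_{t'}$ for a child $t'$, and by induction $K$ met $S$ before $t$ was processed. If $K$ meets $B_t$ and did not yet meet $S$, then $t$ is selected and $B_t$ is added. This proves the claim. It also shows that $K_t$ meets $B_t$ for every selected $t$. By the claim at the root and Fact~\ref{fact:conn}, the selected bags determine $u_0$.

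Suppose that a bag $B_r$ meets both $K_t$ and $K_{t'}$, where $t$ was selected first. Then $r$ lies in both subtrees, so $t$ is on the path from $r$ to $t'$. The connected set $K_{t'}$ meets $B_r$ and $B_{t'}$, and hence meets $B_t$. But $B_t\subseteq S$ when $K_{t'}$ was chosen, a contradiction. Finally, every atom lies in a bag, so $k\le\nu(Q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The classes that define $\nu(Q)$ form a coloring with at most one color per atom, so $\nu(Q)\le C(Q)$. The two middle inequalities were recalled above. For the last one, let $h$ be feasible, and choose a tree decomposition with $h(B_t)\le\subw(Q)$ for all $t$. Let $S$ be the union of the $k$ bags given by Lemma~\ref{lem:greedy}. Then
\[
h(u_0)\le h(\cl(S))=h(S)\le k\cdot\subw(Q)\le\nu(Q)\cdot\subw(Q).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:acyclic}
Let $Q=chase(Q)$ be acyclic, with arbitrary functional dependencies. Then $C(Q)=\sigma(Q)=s(Q)=\nu(Q)$, and this is the least number of atoms that together determine $u_0$. If $Q$ is also self-join-free, then $M_Q(N)=N^{\nu(Q)}$ for every integer $N\ge1$.
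\end{corollary}
\begin{proof}
The equalities follow from Theorem~\ref{thm:main}. If $j$ atoms determine $u_0$, then $s(Q)\le j$. Conversely, Lemma~\ref{lem:greedy} applied to a join tree finds at most $\nu=\nu(Q)$ such atoms.

For the last claim, let $K_1,\dots,K_\nu$ be classes as in the definition of $\nu$. For each $a\in[N]^\nu$, give the variables of $K_j$ the value $a_j$ and all other variables the value $0$. Let $R_i$ consist of the restrictions of these assignments to $u_i$. The dependencies hold, $|R_i|\le N$, and the $N^\nu$ assignments differ on $u_0$.
\end{proof}

The common size bound matters here. The counterexample of~\cite{ANS17} is an acyclic query whose relations have different size bounds. In that setting the number of leaves of a join tree gives a guarantee. In particular, the polymatroid bound remains tight, up to a factor depending only on the query, when the join tree is a path.

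\begin{proposition}\label{prop:leaves}
Let $Q$ be self-join-free, with arbitrary functional dependencies and a join tree with $L\ge2$ leaves. Given $N_1,\dots,N_m\ge1$, let $P$ be the minimum of $\prod_{i\in I}N_i$ over the sets $I$ of atoms that determine $u_0$. Then the largest $|Q(D)|$ subject to $|R_i|\le N_i$ lies between $2^{-m}P^{1/(L-1)}$ and $P$.
\end{proposition}
\begin{proof}
The upper bound is immediate. Let $y\ge0$ minimize $\tau=\sum_i y_i\log_2N_i$ subject to $\sum_{i:u_i\cap K\ne\emptyset}y_i\ge1$ for every connected visible class $K$. The dual program has an optimal solution $(z_K)$ with at most $m$ nonzero entries. Give each $K$ an independent coordinate with $\lfloor2^{z_K}\rfloor$ values, and let each variable list the coordinates of the classes that contain it. Restricting these assignments to the atoms gives a database that satisfies the dependencies and the size bounds, and has at least $2^{\tau-m}$ results.

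It remains to show that $\log_2P\le(L-1)\tau$. Partition the nodes of the join tree into $L-1$ paths. The atoms meeting $K$ form a subtree, which meets each path in an interval. Choose for each $K$ such an interval of $y$-weight at least $1/(L-1)$. Then $(L-1)y$ fractionally pierces the chosen intervals. Interval matrices are totally unimodular, so some set of atoms of cost at most $(L-1)\tau$ pierces them all. By Fact~\ref{fact:conn} it determines $u_0$.
\end{proof}

\section{The Linear Program and Entropy}\label{sec:gap}

We now show that the loss in Theorem~\ref{thm:main} is real. We first separate polymatroids from entropies for dependencies that need not lie in atoms, and then turn the separation into queries.

\begin{definition}
A \emph{system} is a finite set $Y$ of variables with functional dependencies, together with distinct \emph{ports} $x_1,\dots,x_n\in Y$ that determine $Y$. It has \emph{type} $(a,b)$, where $0<a,b\le1$, if:
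\begin{itemize}
\item[(E)] every entropic $h$ obeying the dependencies satisfies $h(Y)\le a\sum_i h(x_i)$;
\item[(P)] some polymatroid $g$ obeying the dependencies has $g(Y)=bn$ and $g(x_i)\le1$ for all $i$.
\end{itemize}
\end{definition}

If random variables obey the dependencies conditionally on some $Z$, then (E) holds for $h(\cdot\mid Z)$. This follows by averaging over the values of $Z$.

\begin{lemma}\label{lem:vamos}
For some $a_0<1/2$ there is a system of type $(a_0,1/2)$ with $8$ ports.
\end{lemma}
\begin{proof}
Let $Y$ be the union of four disjoint pairs $A_1,\dots,A_4$, with every variable a port. The V\'amos matroid has rank $r(X)=\min(|X|,4)$, except that the five unions of two pairs other than $A_1\cup A_2$ have rank $3$. Take all dependencies that $r$ obeys. Then $r$ witnesses (P) with $b=1/2$.

Suppose that (E) fails for every $a<1/2$. By compactness, some limit $h$ of entropic functions obeys the dependencies and has $\sum_xh(x)=8$ and $h(Y)\ge4$. If a set $X$ of size $4$ is not a union of two pairs, then both $X$ and its complement are bases. Hence $\sum_{x\in X}h(x)=h(Y)=4$. Given two variables, choose three others from three different pairs, and apply this equality to the two resulting sets of size $4$. It follows that $h(x)=1$ for all $x$.

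Every basis has $h$-value $4$, so by subadditivity $h(X)=|X|$ on independent sets. Every set is determined by a maximal independent subset, so $h=r$. But $h$ satisfies the inequality of Zhang and Yeung~\cite{ZY},
\[
2I(A_3;A_4)\le I(A_1;A_2)+I(A_1;A_3A_4)+3I(A_3;A_4\mid A_1)+I(A_3;A_4\mid A_2),
\]
where $I$ denotes mutual information. For $r$ this reads $2\le1$.
\end{proof}

To combine systems we need to glue polymatroids along single variables.

\begin{lemma}\label{lem:glue}
Let $Y,Y_1,\dots,Y_n$ be disjoint, and let $x_1,\dots,x_n\in Y$ be distinct. Let $g$ be a polymatroid on $Y$ and $g_i$ a polymatroid on $Y_i\cup\{x_i\}$, with $g(x_i)\le g_i(x_i)=\eta$ for all $i$. Then there is a polymatroid $\rho$ on $Y^*=Y\cup Y_1\cup\dots\cup Y_n$ that obeys every dependency obeyed by $g$ or by some $g_i$, satisfies $\rho(y)\le g_i(y)$ for $y\in Y_i$, and has
\[
\rho(Y^*)=g(Y)+\sum_i g_i(Y_i\mid x_i).
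\]
\end{lemma}
\begin{proof}
For $J\subseteq[n]$ write $x_J=\{x_i:i\in J\}$. Define $\rho(A)=\min_J\Phi(A,J)$, where
\[
\Phi(A,J)=g\big((A\cap Y)\cup x_J\big)+\sum_i g_i\big((A\cap Y_i)\cup x_{J\cap\{i\}}\big)-\eta|J|.
\]
The last term is modular. Every other term is a polymatroid composed with a union-preserving map. So $\Phi$ is submodular in the pair $(A,J)$, and therefore $\rho$ is submodular. It is clearly monotone, and $\rho(\emptyset)=\min_Jg(x_J)=0$. Taking $J=\emptyset$ gives $\rho(y)\le g_i(y)$.

Adding a new index $i$ to $J$ changes $\Phi(A,J)$ by
\[
g\big(x_i\mid(A\cap Y)\cup x_J\big)+g_i(x_i\mid A\cap Y_i)-\eta .
\]
Both conditional terms are at most $\eta$. So we may assume $i\in J$ whenever $x_i\in A$ or $g_i(x_i\mid A\cap Y_i)=0$. For $A=Y^*$ this gives the stated value.

Finally, let $A\to y$ be obeyed by $g$, or be obeyed by $g_i$ without involving $x_i$. Then $\Phi(A\cup\{y\},J)=\Phi(A,J)$ for every $J$. If it is obeyed by $g_i$ and involves $x_i$, then some minimizer $J$ for $A$ contains $i$, and the same equality holds for this $J$. In either case $\rho(A\cup\{y\})=\rho(A)$.
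\end{proof}

\begin{proposition}\label{prop:products}
Given systems of types $(a,b)$ and $(a',b')$, with $n$ and $n'$ ports, there are systems with $nn'$ ports of types
\[
\text{(i)}\quad(aa',\,bb'),\qquad\qquad
\text{(ii)}\quad\big(1-(1-a)(1-a'),\;1-(1-b)(1-b')\big).
\]
\end{proposition}
\begin{proof}
Take one copy $Y$ of the first system, with its dependencies and its ports $x_1,\dots,x_n$. For each $i$ take a copy $Y_i$ of the variables of the second system, with port set $X_i$. The new system has variables $Y^*=Y\cup\bigcup_iY_i$ and ports $\bigcup_iX_i$. Let $g$ and $g'$ witness (P) for the given systems.

(i) Keep the dependencies of the second system on each $Y_i$. Add $Y_i\to x_i$, and $x_i\to y$ for all $y\in Y_i$. The new ports determine $Y^*$. For entropic $h$ obeying the dependencies,
\[
h(Y^*)=h(Y)\le a\sum_ih(x_i)=a\sum_ih(Y_i)\le aa'\sum_i\sum_{x\in X_i}h(x).
\]
For (P), put $\eta=b'n'$, and let $g_i(A)=g'(A)$ and $g_i(A\cup\{x_i\})=\eta$ for $A\subseteq Y_i$. Lemma~\ref{lem:glue}, applied to $\eta g$ and the $g_i$, gives total rank $bb'nn'$.

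(ii) Add $X_i\to x_i$. For each dependency $A\to y$ of the second system, impose $A\cup\{x_i\}\to y$ on the $i$th copy. Again the new ports determine $Y^*$. Given $x_i$, the copy $Y_i$ obeys the second system. So for entropic $h$,
\begin{align*}
h(Y^*)&\le\sum_i\big(a\,h(x_i)+h(Y_i\mid x_i)\big)
=\sum_i\big(a\,h(X_i)+(1-a)\,h(Y_i\mid x_i)\big)\\
&\le\big(a+(1-a)a'\big)\sum_i\sum_{x\in X_i}h(x).
\end{align*}

For (P), put $\eta=(1-b')n'$ and $G(A)=g'(A\setminus\{x_i\})+\eta$ for $A\subseteq Y_i\cup\{x_i\}$. Define $g_i(A)=|A|$ if $A\subseteq X_i$, and $g_i(A)=G(A)$ otherwise. The difference $\Delta=G-g_i$ is nonincreasing on subsets of $X_i$, because ports have $g'$-value at most $1$. It vanishes at $X_i$ and on all sets not contained in $X_i$. Thus $\Delta$ is nonincreasing everywhere, and $g_i$ is monotone.

Submodularity of $g_i$ is clear for two subsets of $X_i$. If $B\not\subseteq X_i$, then $\Delta(B)=\Delta(A\cup B)=0$ and $\Delta(A)\le\Delta(A\cap B)$, so it follows from the submodularity of $G$. The polymatroid $g_i$ obeys the new dependencies and has $g_i(x_i)=\eta$. Lemma~\ref{lem:glue}, applied to $\eta g$ and the $g_i$, gives total rank $\eta bn+b'n'n$, as required.
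\end{proof}

\subsection{A Gap Equal to the Width}

Together with Theorem~\ref{thm:main}, the next theorem proves~\eqref{eq:ratio}.

\begin{theorem}\label{thm:sharp}
For every real $w\ge1$ and $\eps>0$ there is a self-join-free query $Q$, with functional dependencies and without projection, such that
\[
\subw(Q)\le w,\qquad s(Q)\ge w-\eps,\qquad\sigma(Q)\le1+\eps .
\]
\end{theorem}
\begin{proof}
Fix a small $\delta>0$. Applying product (i) to $j$ copies of the system of Lemma~\ref{lem:vamos} gives type $(a_0^j,2^{-j})$. Applying product (ii) to $t=\lceil2^j\ln(1/\delta)\rceil$ copies of the result gives a type $(a,b)$ with $b\ge1-\delta$ and $a\le ta_0^j$. Since $a_0<1/2$, we have $a\le\delta$ for large $j$. Let $n$ be the number of ports. Setting all variables equal to one random bit in (E) shows that $an\ge1$, so $n\ge1/\delta$.

Put $p=\lceil n/w\rceil$ and $M=\lceil w\rceil$. The variables of $Q$ are $M$ disjoint copies of the system, and all of them are in the head. Each copy is an atom, carrying the dependencies of the system. Let $Z_i$ be the set of the $M$ copies of the $i$th port, and let $Z_I=\bigcup_{i\in I}Z_i$. For every $I\subseteq[n]$ of size $p$, add an atom on $Z_I$.

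\emph{The width.} Take the star decomposition with center $Z_{[n]}$ and the copies as leaves. If a polymatroid $h$ is at most $1$ on the atoms, then Shearer's inequality for polymatroids gives $h(Z_{[n]})\le n/p\le w$.

\emph{The linear program.} Sum the polymatroid of (P) over the copies and divide by $Mp$. A copy gets value $bn/(Mp)\le1$, and an atom $Z_I$ gets value at most $1$. Hence
\[
s(Q)\ge\frac{bn}{p}\ge\frac{(1-\delta)\,w}{1+\delta w}.
\]

\emph{The true exponent.} Let $h$ be feasible and entropic. Merge the $M$ copies of each variable into one random variable. The merged variables obey the system, so $h(V\mid Z_I)\le a\sum_ih(Z_i\mid Z_I)$ for every $I$. Adding the best index to $I$ therefore multiplies $h(V\mid Z_I)$ by at most $1-1/(an)$. After $p$ such steps from $I=\emptyset$ we have $|I|\le p$, so $h(Z_I)\le1$ and
\[
h(V)\le1+e^{-p/(an)}h(V)\le1+e^{-1/(\delta w)}h(V).
\]
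By Fact~\ref{fact:ent}, $\sigma(Q)\le1/(1-e^{-1/(\delta w)})$. Taking $\delta$ small completes the proof.
\end{proof}

\subsection{A Gap on Every Wide Hypergraph}

A self-join-free query has \emph{shape} $H$ if there is a map $\phi$ from its variables onto the vertices of $H$ such that its atoms are the sets $\phi^{-1}(e)$, one for each edge $e$. Such a query has $\subw(Q)\le\subw(H)$: given $h$, take a decomposition of $H$ that is good for $h\circ\phi^{-1}$, and pull it back. So by Theorem~\ref{thm:main}, the second gap below is optimal up to the logarithm, for every $H$.

\begin{theorem}\label{thm:every}
There are constants $c>0$ and $w_0$ such that every hypergraph $H$ with $w=\subw(H)\ge w_0$ is the shape of queries $Q_1$ and $Q_2$, with functional dependencies, for which
\[
s(Q_1)\ge w^{c}\,\sigma(Q_1),\qquad C(Q_2)\le2,\qquad\sigma(Q_2)\ge\frac{c\,w}{\log w}.
\]
\end{theorem}

The proof uses the following lemma, which is proved in Appendix~\ref{app}.

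\begin{lemma}\label{lem:route}
If $w=\subw(H)$ is sufficiently large, there are $n=\Omega(w/\log w)$ edges $e_1,\dots,e_n$, not necessarily distinct, an integer $M\ge1$, vertices $z_1,\dots,z_M$, and connected sets $P_{ij}$ for $i\in[n]$ and $j\in[M]$, such that:
\begin{itemize}
\item $P_{ij}$ contains $z_j$ and meets $e_i$;
\item every edge meets $P_{ij}$ for at most $35M$ pairs $(i,j)$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
The two properties in the lemma survive decreasing $n$. Given a system with $n$ ports, we build a query of shape $H$. For each $j$, place a copy of the system at $z_j$, and assign its dependencies to an edge containing $z_j$. These copies form the head. Place a duplicate of the $i$th port of the $j$th copy at every other vertex of $P_{ij}$. Whenever two vertices of $P_{ij}$ are adjacent, let their versions of this port determine each other. Finally, add a dummy variable at each vertex, so that $\phi$ is onto.

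The query has two properties.
\begin{itemize}
\item[(a)] The atom of $e_i$ determines all $M$ copies of the $i$th port.
\item[(b)] Apart from dummies, each atom is determined by at most $35M$ ports.
\end{itemize}
For (b), note that an edge containing $z_j$ meets $P_{ij}$ for every $i$.

For $Q_1$, round $n$ down to a power $8^k$, and use a system of type $(a,b)=(a_0^k,2^{-k})$. Sum the polymatroid of (P) over the copies, identify duplicates with their ports, ignore dummies, and divide by $35M$. By (b) the result is feasible, so $s(Q_1)\ge bn/35$. If $h$ is feasible and entropic, then (a) and (E), applied to the merged copies, give $h(u_0)\le an$. Thus $s(Q_1)/\sigma(Q_1)\ge(2a_0)^{-k}/35=w^{\Omega(1)}$.

For $Q_2$ we use threshold dependencies, as in the gap construction of~\cite{VV}. Let $n$ be even, and let the system consist of $n$ ports, any $n/2$ of which determine the rest. A visible class contains more than $n/2$ ports of some copy. By (a) it meets the atom of $e_i$ for more than $n/2$ indices $i$. Averaging over $i$ gives $C(Q_2)\le2$.

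Now let $q\ge n$ be prime. Assign to each copy, independently, the values at $n$ fixed points of a polynomial of degree less than $n/2$ over $\mathbb{F}_q$. Duplicates repeat their ports, and dummies are $0$. Restricting these assignments to the atoms gives a database that satisfies the dependencies. By (b) its relations have at most $q^{35M}$ tuples, and it has at least $q^{Mn/2}$ results. Letting $q$ grow gives $\sigma(Q_2)\ge n/70$.
\end{proof}

\begin{corollary}
For a class $\mathcal H$ of hypergraphs the following are equivalent, where $Q$ ranges over all queries with shape in $\mathcal H$ and arbitrary functional dependencies: (1) $s(Q)/\sigma(Q)$ is bounded; (2) $\sigma(Q)/C(Q)$ is bounded; (3) $\mathcal H$ has bounded submodular width.
\end{corollary}

\section{Complexity Considerations}\label{sec:complexity}

The linear programs for $C(Q)$ and $s(Q)$ have exponential size. Valiant and Valiant~\cite{VV} showed that one can nevertheless decide in polynomial time whether $\sigma(Q)>1$. For queries of small width we can compute or approximate the exponent itself.

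\begin{theorem}
Let $Q=chase(Q)$ have $m$ atoms and arbitrary functional dependencies.
\begin{enumerate}
\item If $Q$ is acyclic, $\sigma(Q)$ can be computed in polynomial time.
\item Given a tree decomposition in which every bag has a fractional edge cover of weight at most $w$, one can compute in polynomial time an integer $k$ with $k\le\sigma(Q)\le s(Q)\le wk$.
\item The number $\nu(Q)$, which is within a factor $\subw(Q)$ of $\sigma(Q)$, can be computed in time $3^m$ times a polynomial.
\end{enumerate}
\end{theorem}
\begin{proof}
For the second part take $k$ from Lemma~\ref{lem:greedy}. By Shearer's inequality every feasible $h$ is at most $w$ on each bag, so $s(Q)\le wk$. The first part is the case $w=1$, since a join tree can be found in linear time~\cite{TY}.

For the third part, call a set $I$ of atoms \emph{good} if the atoms outside $I$ do not determine $u_0$. This holds exactly when some visible class meets only atoms of $I$. So $\nu(Q)$ is the largest number of disjoint good sets, and dynamic programming over pairs of nested subsets finds it.
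\end{proof}

\section{Conclusions}

When the input is measured by its largest relation, the worst-case ratio between the bound of~\cite{VV} and the true exponent, over queries of submodular width at most $w$, is exactly $w$. Non-Shannon inequalities are therefore never needed for acyclic queries, however complicated their dependencies are.

Two questions remain. The first concerns an individual hypergraph of width $w$, where we have only placed the largest ratio $s/\sigma$ between $w^{c}$ and $w$. Is it always $w^{1-o(1)}$? The second is whether $\sigma(Q)$ can be computed to arbitrary precision for every query. Our results do not decide this, and the corresponding question for the entropy cone is left open in~\cite{Chen}.

\appendix
\section{Proof of Lemma~\ref{lem:route}}\label{app}

Let $\ell$ assign nonnegative weights to the edges, with total $|\ell|$. For a vertex set $P$, let $\ell(P)$ be the total weight of the edges that meet $P$. Let $d(u,v)$ be the least $\ell(P)$ over connected sets $P$ containing $u$ and $v$, or $\infty$ if there is none. This function is symmetric and satisfies the triangle inequality. Write $B(v,\rho)=\{u:d(v,u)\le\rho\}$. We call $\ell$ a \emph{fractional $(A,B)$-separator} if $d(u,v)\ge1$ for all $u\in A$ and $v\in B$.

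\begin{cited}[Theorem 5.1 of~\cite{Marx}]
There is a constant $0<\lambda\le1$ with the following property. If $\subw(H)>\frac32(k+1)$, then there are vertex weights $\mu\ge0$, with $\mu(e)\le1$ for every edge $e$, and a vertex set $W$ with $\mu(W)\ge k$, such that for all disjoint $A,B\subseteq W$ every fractional $(A,B)$-separator has total weight at least $\lambda\min\{\mu(A),\mu(B)\}$.
\end{cited}

Let $\pi$ be a probability distribution on the vertices. A \emph{$\pi$-routing} is a nonnegative measure $F$ on triples $(u,P,v)$, where $P$ is connected and contains $u$ and $v$, that gives each pair $(u,v)$ mass at most $\pi(u)\pi(v)$. It is \emph{full} if its total mass is $1$. The \emph{load} on an edge is the mass of the triples whose set $P$ meets it. Let $\val(\pi,t)$ be the largest mass of a $\pi$-routing with all loads at most $t$. By linear programming duality,
\begin{equation}\label{eq:dual}
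\val(\pi,t)=\min_{\ell\ge0}\Big(t\,|\ell|+\E_{u,v\sim\pi}\max\{0,\,1-d(u,v)\}\Big).
\end{equation}
Let $\theta>0$ be the least maximum load of a full routing, over all $\pi$. It is attained, by compactness.

\paragraph{Step 1: if $\val(\pi,t)\ge0.9$, then $\theta\le8t$.}
Let $F$ attain $\val(\pi,t)$, and write the mass of $(u,v)$ as $x(u,v)\pi(u)\pi(v)$. Call $u$ good if $\E_{v\sim\pi}x(u,v)\ge3/4$. The good vertices have mass at least $0.6$, so the conditional distribution $\pi'$ on them satisfies $\pi'\le2\pi$.

Draw $u,u'$ independently from $\pi'$. Then draw $v$ with probability proportional to $\pi(v)x(u,v)x(u',v)$; the normalizing sum is at least $1/2$. Draw $P$ from $F$ conditioned on the pair $(u,v)$, and $P'$ from $F$ conditioned on $(u',v)$. The laws of $(u,P,v)$ and $(u',P',v)$ are both at most $4F$. So $(u,P\cup P',u')$ is a full $\pi'$-routing with loads at most $8t$.

\paragraph{Step 2: $\theta=O(\log w/w)$.}
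For large $w$, Marx's theorem gives $\mu$ and $W$ with $k:=\mu(W)\ge w/3$. Let $\pi$ be $\mu/k$ restricted to $W$. Put
\[
\eps=\frac1{200},\qquad t=\frac{c_1\log k}{k},\qquad r=\frac1{\eps\lambda kt},
\]
where $c_1$ is a large constant. By Step 1 it suffices to show that the expression in~\eqref{eq:dual} is at least $0.9$ for every $\ell$. We may assume $|\ell|\le1/t$, so that $|\ell|/r\le\eps\lambda k$. We use the following observation twice.
\begin{quote}
$(*)$ Among disjoint vertex sets at mutual distance at least $r$, all but the heaviest have total $\pi$-mass at most $2\eps$.
\end{quote}
To prove it, sort the sets by decreasing mass. The weighting $\ell/r$ fractionally separates the odd-numbered sets from the even-numbered ones. The even-numbered sets are the lighter group, so their mass is at most $\eps$. The odd-numbered sets after the first weigh no more than that.

Call a vertex $v$ light if $\ell(\{v\})\le r$. Since $\sum_v\mu(v)\ell(\{v\})\le|\ell|$, the other vertices have mass at most $\eps$. Distinct components of the set of light vertices are at distance more than $r$. By $(*)$, one component $G$ has $\pi(G)\ge1-3\eps$.

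We claim that $G$ is covered by at most $k$ balls of radius $4r$. This is clear if $\ell(G)\le r$. Otherwise, by adding light vertices one at a time, we can put each $v\in G$ in a connected set $D_v$ with $r<\ell(D_v)\le2r$. Take a maximal family of these sets no two of which meet a common edge. It has at most $|\ell|/r\le k$ members. Each $D_v$ meets a common edge with some member $D_u$, and then $d(u,v)\le4r$.

Now start with $R=G$. While one of these balls $B(u,4r)$ has $\pi(R\cap B(u,4r))\ge\eps/k$, take the least integer $j\ge4$ with
\[
\pi\big(R\cap B(u,(j+1)r)\big)\le(1+\eps)\,\pi\big(R\cap B(u,jr)\big).
\]
Since masses are at most $1$, we have $j=O(\log k)$. Declare $R\cap B(u,jr)$ a cluster, and remove $B(u,(j+1)r)$ from $R$.

At the end $\pi(R)\le\eps$, and the removed vertices outside clusters have mass at most $\eps$. The clusters are at mutual distance more than $r$. By $(*)$, one of them has mass at least $1-7\eps$. Distances within it are $O(r\log k)=O(1/c_1)$, which is at most $0.01$ for large $c_1$. The expectation in~\eqref{eq:dual} is therefore at least $0.99\,(1-7\eps)^2>0.9$.

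\paragraph{Step 3: choosing the edges.}
Now let $\pi$ and a full $\pi$-routing $F^*$ attain $\theta$, and put $t=\theta/16$. By Step 1, $\val(\pi,t)<0.9$. Let $F$ and $\ell$ be optimal for the two sides of~\eqref{eq:dual}. Then
\[
0.1<\E_{u,v\sim\pi}\,d(u,v)\le\int\ell(P)\,dF^*\le\theta\,|\ell| .
\]
By complementary slackness, $\ell(P)\le1$ on the support of $F$, and every edge of positive weight has $F$-load exactly $t$. Hence $\int\ell(P)\,dF=t|\ell|$.

While some edge has load at least $t/2$ in what remains of $F$, call it $e_i$, and remove a submeasure $F_i$ of mass $t/2$ whose sets all meet $e_i$. Suppose this stops after $n$ rounds. All remaining loads are below $t/2$, so
\[
t|\ell|=\int\ell(P)\,dF\le\frac{nt}2+\frac{t|\ell|}2 .
\]
Thus $n\ge|\ell|>1/(10\theta)=\Omega(w/\log w)$.

For each $i$, draw $(u,P,v)$ from $2F_i/t$. Then draw $(u,P',z)$ from $F^*$ conditioned on its first vertex being $u$, and set $P_i=P\cup P'$. This set is connected, meets $e_i$, and contains $z$. The laws of the first triples sum, over $i$, to at most $2F/t$. So the laws of $u$ sum to at most $2\pi/t$, and the laws of the second triples sum to at most $2F^*/t$. For every edge $e$ this gives
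\[
\sum_i\Pr[P_i\text{ meets }e]\le2+\frac{2\theta}{t}=34 .
\]

The vertex $z$ has law $\pi$ for every $i$, so the $n$ experiments can be coupled to share the same $z$. Approximate the joint law of $(z,P_1,\dots,P_n)$ by a rational law on the same support, closely enough that these sums stay below $35$. The new law is uniform on a list of $M$ outcomes $(z_j,P_{1j},\dots,P_{nj})$, and this list has the required properties.\qed

\end{document}
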